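# Optimal Bounds for Proximal Gradient Algorithms with Error Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex composite minimization when each gradient is rounded to the nearest point of a fixed-point grid and the rounding error is fed back into the next call. Let $L$ be the Lipschitz constant of the gradient, $R$ a bound on the initial distance to a solution, and $\sigma$ the grid spacing times the square root of the dimension. If the dimension is at least $400k$ and $\sigma\le LRk$, we prove that the best worst-case error of a deterministic algorithm after $k$ calls has order
$$\frac{LR^2}{k^2}+(LR^2)^{1/5}\Big(\frac{\sigma R}{k}\Big)^{4/5}.$$
The lower bound holds for the actual quantizer, whose errors are determined by the gradients, and it needs only one linear constraint or an $\ell_1$ penalty. The accelerated proximal gradient algorithm attains it by repeating calls. Consequently, a dimension-free guarantee $O(LR^2/k^p+\sigma^2k^r/L)$ with $0<p\le2$ is deterministically achievable if and only if $r\ge 3p/2-2$. Without a nonsmooth term, and for fixed $L,R,\sigma$, the optimal rate improves from $k^{-4/5}$ to $k^{-1}$.

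## 1. Introduction

Constrained control and sparse regression both lead to the *composite problem*
$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x):=g(x)+h(x),\tag{1}$$
where $g$ is smooth and convex and $h$ is convex. On fixed-point hardware, the gradient of $g$ is rounded before it is used.

Hamadouche, Wu, Wallace and Mota [8] bound the effect of such errors on proximal gradient algorithms. Their main inequalities keep the errors inside a signed sum, so they improve when the errors cancel. The authors obtain cancellation from a martingale assumption. They observe that acceleration amplifies the errors, and they leave the mitigation of this trade-off to future work.

Cancellation can also be enforced without randomness, by storing each rounding error and adding it to the next gradient. This is *error feedback*, also known as first-order Sigma-Delta quantization. We determine how far it can improve the bounds.

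### 1.1. Problem statement

Let $Q$ round every coordinate to the nearest multiple of $\delta>0$, that is, $Q(a)_j=\delta\lfloor a_j/\delta+1/2\rfloor$. The gradient oracle has an internal register, initially $w_0=0$. On its $t$-th call, at a point $z_t$, it returns $q_t$ and updates the register:
$$q_t=Q\big(\nabla g(z_t)+w_{t-1}\big),\qquad w_t=w_{t-1}+\nabla g(z_t)-q_t.\tag{2}$$
We ask for the smallest error in (1) that can be guaranteed after $k$ calls. As in [8], the relevant measure of precision is $\sigma:=\delta\sqrt n$.

### 1.2. Our approach

Lower bounds for inexact oracles usually let an adversary choose the errors. In (2), the adversary can choose only $g$.

We add to $g$ a small linear term that does not affect the solution but makes the register drift. A coordinate of the register that is far from a rounding threshold then reveals nothing for many calls. We hide the next direction of a worst-case function in such coordinates.

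The difficulty is that the algorithm also influences the register, and most coordinates might approach a threshold together. We show that three additional directions always suffice to get past this event.

### 1.3. Applications

The results give the worst-case precision needed to preserve acceleration under (2). They cover constrained and $\ell_1$-regularized problems. The lower bound also applies to a smooth sum whose two gradients are quantized separately, as in distributed optimization.

### 1.4. Contributions

- We prove a lower bound for all deterministic algorithms using (2), in dimension $n\ge400k$ and for $\sigma\le LRk$. We match it up to an absolute constant (Theorems 1 and 2).
- We derive the exact trade-off between acceleration and error accumulation for dimension-free deterministic guarantees (Corollary 1).
- For $h=0$ and fixed $L,R,\sigma$, we prove that the optimal rate is $1/k$ (Theorem 3).

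### 1.5. Organization

Section 2 reviews earlier work. Section 3 states the results, Section 4 proves them, and Section 5 concludes. Two standard facts are collected in the appendix.

## 2. Related Work

### 2.1. Approximate proximal gradient

Schmidt, Le Roux and Bach [14] analyze the accelerated algorithm of [2] with arbitrary errors. For gradient errors of norm $\sigma$, their bound contains a term of order $\sigma^2k^2/L$. With martingale errors, Lan [11] obtains the optimal rate $LR^2/k^2+\sigma R/\sqrt k$.

Devolder, Glineur and Nesterov [5] prove that fast methods must accumulate errors under their $(\delta,L)$-oracle. Corollary 1 is modelled on that result, but concerns a concrete quantizer and has different exponents.

### 2.2. Error feedback

Averaging the outputs of a Sigma-Delta quantizer is classical; see [4]. In optimization, error feedback goes back to [15], and a general analysis is given in [16].

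For $h=0$ and compression errors bounded in norm, Danilova and Gorbunov [3] obtain the rate $k^{-2/3}$. Koloskova et al. [10] prove the bound $O(R^2/(sk)+Ls^2\sigma^2)$ for gradient descent with stepsize $s$ and anticorrelated noise, which gives the same rate. This is the best previous rate that we know for (2).

Accelerated methods with contractive compressors are studied in [6], and tight analyses of particular error feedback methods appear in [17]. A fixed grid is not a contractive compressor.

### 2.3. Lower bounds

Our hard function is the maximum of affine functions of Nemirovski and Yudin [13], smoothed as in Guzmán and Nemirovski [7]. Huang et al. [9] use compression to slow down progress along a chain of directions, with a compressor chosen for that purpose. The new part of our argument is the way directions are hidden from the fixed quantizer (2).

## 3. Main Results

### 3.1. Setup and algorithms

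**Assumption 1.** The function $g:\mathbb R^n\to\mathbb R$ is convex with $L$-Lipschitz gradient, and $h$ is closed, proper and convex. Problem (1) has a solution $x^\star$ with $\|x^\star-x_0\|\le R$.

Norms are Euclidean unless indicated. We write $f^\star=f(x^\star)$, and $\mathbf 1$ is the vector of ones.

A *deterministic $k$-call algorithm* knows $h,x_0,L,R,\delta,n$ and $k$. It chooses each $z_t\in\mathbb R^n$ as an arbitrary function of $q_1,\dots,q_{t-1}$, and it outputs a point $\hat x$ after $k$ calls. All its other computations, including proximal steps, are exact and free. It cannot read the register, or shift or rescale the input of $Q$.

The upper bounds use the accelerated proximal gradient algorithm with stepsize $s$ and $m\in\{1,\dots,k\}$ calls per iteration. Put $\alpha_t=(t+1)/2$, $x_{-1}=x_0$ and $K=\lfloor k/m\rfloor$. For $t=1,\dots,K$, compute
$$y_t=x_{t-1}+\frac{\alpha_{t-1}-1}{\alpha_t}(x_{t-1}-x_{t-2}),\qquad x_t=\operatorname{prox}_{sh}(y_t-s\bar q_t),\tag{3}$$
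where $\bar q_t$ is the mean of $m$ consecutive answers at $y_t$.

### 3.2. Error model

Let $S_t=\sum_{i\le t}\nabla g(z_i)$. Since $Q$ commutes with translations by $\delta\mathbb Z^n$, induction on (2) gives
$$q_1+\dots+q_t=Q(S_t),\qquad w_t=S_t-Q(S_t),\qquad \|w_t\|_\infty\le\delta/2.\tag{4}$$
The gradient error is $q_t-\nabla g(z_t)=w_{t-1}-w_t$. Its entries are at most $\delta$ in modulus, so it satisfies the absolute error model of [8].

Define
$$\mu=\Big(\frac{\sigma k^{3/2}}{LR}\Big)^{2/5},\qquad \mathcal E_k=\frac{LR^2}{k^2}(1+\mu^2)=\frac{LR^2}{k^2}+(LR^2)^{1/5}\Big(\frac{\sigma R}{k}\Big)^{4/5}.$$
The condition $\sigma\le LRk$ is equivalent to $\mu\le k$.

### 3.3. Composite problems

**Theorem 1 (Upper bound).** *Under Assumption 1, algorithm (3) with $0<s\le1/(2L)$ satisfies*
$$f(x_K)-f^\star\le\frac{4R^2m^2}{sk^2}+\frac{s\sigma^2k}{m^3}.\tag{5}$$
*If $\sigma\le LRk$, the choices $s=1/(2L)$ and $m=\lceil\mu\rceil$ give $f(x_K)-f^\star\le17\,\mathcal E_k$.*

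*Proof.* See Section 4.1.

With $m=1$, error feedback reduces the accumulated error from order $\sigma^2k^2/L$ to order $\sigma^2k/L$. The next theorem shows that no deterministic algorithm improves on the tuned bound by more than a constant.

**Theorem 2 (Lower bound).** *Let $n\ge400k$ and $\sigma\le LRk$. Let $h$ be the indicator of the hyperplane $\{x:\langle\mathbf 1,x\rangle=0\}$, and let $x_0=0$. For every deterministic $k$-call algorithm, there is a function $g$ such that Assumption 1 holds and*
$$f(\hat x)-f^\star\ge2^{-16}\,\mathcal E_k.$$
*This remains true if each call also returns the exact value $g(z_t)$. It also remains true for $h=\lambda\|\cdot\|_1$ with $x_0=-R\mathbf 1$, and for $h=-\lambda\langle\mathbf 1,\cdot\rangle$ with $x_0=0$, where $\lambda>0$ depends only on $L,R,\delta,n,k$.*

*Proof.* See Section 4.2.

In this regime, an error of order $LR^2/k^2$ can be guaranteed exactly when
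$$\delta=O\big(LR/(\sqrt n\,k^{3/2})\big).$$
The exponent $3/2$ is the one that [8] reaches under its martingale assumption. Error feedback achieves it without randomness, but cannot lower it. When $\sigma$ is held fixed, error feedback does better than martingale noise: it gives $k^{-4/5}$ in place of $k^{-1/2}$.

The case of linear $h$ also covers a smooth sum $g+h$ in which each term has its own oracle (2). The second oracle gives no information, because $h$ is known.

**Corollary 1 (Acceleration versus accumulation).** *Let $0<p\le2$ and $r\in\mathbb R$. Consider the guarantee*
$$f(\hat x)-f^\star\le C\Big(\frac{LR^2}{k^p}+\frac{\sigma^2k^r}{L}\Big).$$
*There are a constant $C$ and deterministic $k$-call algorithms satisfying it for all $k,n,\delta$ and all problems obeying Assumption 1 if and only if $r\ge 3p/2-2$.*

*Proof.* See Section 4.3.

Thus full acceleration forces linear accumulation, for (3) and for every other deterministic algorithm. If the error term is not allowed to grow with $k$, the best possible first term is $LR^2/k^{4/3}$.

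### 3.4. Smooth unconstrained problems

Theorem 1 uses only the bound on the register. When $h=0$, we can also exploit the fact that a nonzero coordinate of $q_t$ has modulus at least $\delta$.

**Theorem 3 (The case $h=0$).** *Let $h=0$ and let Assumption 1 hold. Algorithm (3) with $m=1$ and $0<s\le1/(2L)$ satisfies*
$$f(x_k)-f^\star\le\frac{4R^2}{sk^2}+2s\sigma^2+Ls^2\sigma^2k.\tag{6}$$
*For a suitable $s$, this gives*
$$f(x_k)-f^\star\le\frac{8LR^2}{k^2}+\frac{6\sigma R+5(LR^2)^{1/3}(\sigma R)^{2/3}}{k}.\tag{7}$$
*Conversely, if $\sigma\le LRk$, then in every dimension each deterministic $k$-call algorithm has error at least $\sigma R/(4k)$ on some such problem.*

*Proof.* See Section 4.4.

For fixed $L,R,\sigma$, one linear constraint therefore changes the optimal dimension-free rate from $k^{-1}$ to $k^{-4/5}$. We do not claim that the dependence on $L$ in (7) is optimal.

## 4. Proofs

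### 4.1. Proof of Theorem 1

For algorithm (3), put
$$u_t=x_{t-1}+\alpha_t(x_t-x_{t-1}),\qquad d_t=u_t-u_{t-1},\qquad W_t=w_{tm}/m,\qquad \omega=\sigma/(2m).$$
Then $u_0=x_0$, $W_0=0$ and $\|W_t\|\le\omega$. The error in iteration $t$ is
$$e_t:=\bar q_t-\nabla g(y_t)=W_{t-1}-W_t.$$

The following lemma starts from the usual estimate behind [2] and [8, Theorem 4], and retains its negative term.

**Lemma 1.** *Suppose that $\kappa\ge0$ and that, for $1\le t\le K$,*
$$D_t:=-2s\alpha_t\langle W_{t-1},d_t\rangle-(1-sL)\|d_t\|^2\le\kappa\alpha_t^2.$$
*Then*
$$f(x_K)-f^\star\le\frac{4R^2}{s(K+1)^2}+\frac{8s\omega^2K^2}{(K+1)^2}+\frac{\kappa K}{s}.$$

*Proof.* The proximal step gives $(y_t-x_t)/s-\nabla g(y_t)-e_t\in\partial h(x_t)$. Together with the convexity and smoothness of $g$, this yields, for every $\zeta$,
$$f(x_t)-f(\zeta)\le\langle e_t,\zeta-x_t\rangle+\frac{\|\zeta-y_t\|^2-\|\zeta-x_t\|^2-(1-sL)\|x_t-y_t\|^2}{2s}.$$
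Choose $\zeta=(1-1/\alpha_t)x_{t-1}+x^\star/\alpha_t$. Then
$$\alpha_t(\zeta-x_t)=x^\star-u_t,\qquad \alpha_t(\zeta-y_t)=x^\star-u_{t-1},\qquad \alpha_t(x_t-y_t)=d_t.$$
Multiply the inequality by $2s\alpha_t^2$ and sum over $t\le T$, where $1\le T\le K$. Using the convexity of $f$, $\alpha_1=1$ and $\alpha_t^2-\alpha_t\le\alpha_{t-1}^2$, we obtain
$$2s\alpha_T^2\big(f(x_T)-f^\star\big)+\|u_T-x^\star\|^2\le R^2+2s\sum_{t=1}^T\langle e_t,v_t\rangle-(1-sL)\sum_{t=1}^T\|d_t\|^2,\tag{8}$$
where $v_t=\alpha_t(x^\star-u_t)$.

Let $M=\max_{1\le t\le K}\|u_t-x^\star\|$. We have $v_t-v_{t-1}=\frac12(x^\star-u_{t-1})-\alpha_td_t$. Summation by parts therefore gives
$$\sum_{t=1}^T\langle e_t,v_t\rangle=\sum_{t=2}^T\langle W_{t-1},v_t-v_{t-1}\rangle-\langle W_T,v_T\rangle\le\omega MT-\sum_{t=1}^T\alpha_t\langle W_{t-1},d_t\rangle.$$
Hence the left side of (8) is at most
$$E:=R^2+2s\omega KM+\kappa K\alpha_K^2$$
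for every $T$. In particular $M^2\le E$, so $2s\omega KM\le E/2+2s^2\omega^2K^2$. It follows that
$$E\le2R^2+4s^2\omega^2K^2+2\kappa K\alpha_K^2.$$
Take $T=K$ and divide by $2s\alpha_K^2$. ∎

Since $sL\le1/2$,
$$D_t\le2s\alpha_t\omega\|d_t\|-\tfrac12\|d_t\|^2\le2s^2\omega^2\alpha_t^2.$$
Apply Lemma 1 with $\kappa=2s^2\omega^2$. As $4K\le(K+1)^2$, its last two terms sum to at most $4s\omega^2K=s\sigma^2K/m^2$. The inequalities $K\le k/m<K+1$ now give (5).

For $s=1/(2L)$ and $m=\lceil\mu\rceil\le k$, the right side of (5) equals
$$\frac{LR^2}{k^2}\Big(8m^2+\frac{\mu^5}{2m^3}\Big)\le\frac{17}{2}\,\frac{LR^2}{k^2}(1+\mu)^2\le17\,\mathcal E_k.\qquad∎$$

### 4.2. Proof of Theorem 2

#### The hard functions

Fix a positive integer $P\le4k$, to be chosen at the end. Set
$$\theta=\frac{LR}{8P^{3/2}},\qquad b=\frac{\theta}{\sqrt n},\qquad \gamma=\frac{\theta^2}{L}.$$
On $\mathbb R^P$, define
$$\Psi(\xi)=\max\Big\{-2P\gamma,\ \max_{1\le i\le P}(\xi_i-i\gamma)\Big\},\qquad \psi(\xi)=\min_{\xi'}\Big\{\Psi(\xi')+\frac{\|\xi'-\xi\|^2}{2\gamma}\Big\}.$$

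Call vectors $a_1,\dots,a_P\in\mathbb R^n$ *admissible* if they are orthogonal to each other and to $\mathbf 1$, and satisfy $\|a_i\|_\infty\le b$ and $\|a_i\|\ge\theta/4$. With $A$ the matrix whose rows are these vectors, let
$$g(x)=3b\langle\mathbf 1,x\rangle+\psi(Ax).\tag{9}$$

**Lemma 2.** *For admissible vectors, the following statements hold.*

1. *For each of the three pairs $(h,x_0)$ in Theorem 2, with $\lambda=3b$, Assumption 1 is satisfied. Moreover, $\langle a_P,x\rangle=0$ implies $f(x)-f^\star\ge LR^2/(128P^2)$.*
2. *The vector $\pi=\nabla\psi(\xi)$ is nonnegative and $\sum_i\pi_i\le1$. Hence every coordinate of $\nabla g$ lies in $[2b,4b]$.*
3. *If $\xi_l=0$ for all $l\ge i$, then $\pi_l=0$ for all $l>i$.*

*Proof.* We use Fact A of the appendix.

(1) Since $\|A\|\le\theta$, the gradient of $g$ is Lipschitz with constant $\theta^2/\gamma=L$. For all three choices of $h$, we have $f(x)\ge\psi(Ax)\ge-2P\gamma$. Put
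$$x^\star=x_0-2P\gamma\sum_i \frac{a_i}{\|a_i\|^2}.$$
Then $\|x^\star-x_0\|\le8P^{3/2}\gamma/\theta=R$.

In the hyperplane case, $x^\star$ is feasible. In the $\ell_1$ case, its entries are nonpositive. So in every case $f(x^\star)=\psi(Ax^\star)$. As $Ax_0=0$, we have $Ax^\star=-2P\gamma\mathbf 1$, and therefore $f(x^\star)=-2P\gamma=f^\star$.

If $\langle a_P,x\rangle=0$, then $\psi(Ax)\ge-P\gamma-\gamma/2$. The gap is thus at least $P\gamma/2=LR^2/(128P^2)$.

(2) The vector $\pi$ is a subgradient of $\Psi$ at $\xi-\gamma\pi$. It is therefore a convex combination of $0$ and standard basis vectors.

(3) If $\pi_l>0$, the $l$-th affine piece of $\Psi$ is maximal at $\xi-\gamma\pi$. For $l>i$, however, its value there would be
$$-\gamma\pi_l-l\gamma<-(i+1)\gamma\le-\gamma\pi_i-i\gamma,$$
which is below the value of the $i$-th piece. ∎

It remains to construct admissible vectors for which the algorithm's output is orthogonal to $a_P$.

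#### Hiding one direction

Extend the algorithm by setting $z_t=\hat x$ for all $t>k$. Any run then has at most $k+1$ distinct query points.

We choose the vectors $a_i$ one at a time. We say that the construction is at *position* $(t,i)$ if $a_1,\dots,a_i$, the first $t$ queries and answers, and $S_t$ have been fixed, with the following property: they are the true queries, answers and sum for every admissible completion $a_{i+1},\dots,a_P$ orthogonal to $z_1,\dots,z_t$. The initial position is $(0,0)$.

The function $Q$ jumps at the *thresholds* $\delta(\mathbb Z+1/2)$. At a given position, let $B_j$ be the smallest threshold strictly above $S_{t,j}$. We call $B_j-S_{t,j}$ the *clearance* of coordinate $j$.

From position $(t,i-1)$, define a *trial run* as follows. Start with $\tilde S_0=S_t$ and $N_0=0$. For $\tau=1,2,\dots$, when the algorithm queries $z_{t+\tau}$, put
$$\xi^\tau=\big(\langle a_1,z_{t+\tau}\rangle,\dots,\langle a_{i-1},z_{t+\tau}\rangle,0,\dots,0\big),\qquad \pi^\tau=\nabla\psi(\xi^\tau),$$
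$$\tilde S_\tau=\tilde S_{\tau-1}+3b\mathbf 1+\sum_{l<i}\pi_l^\tau a_l,\qquad N_\tau=N_{\tau-1}+\pi_i^\tau.$$
Answer with $Q(\tilde S_\tau)-Q(\tilde S_{\tau-1})$. If function values are requested, also return $3b\langle\mathbf 1,z_{t+\tau}\rangle+\psi(\xi^\tau)$. The trial run does not depend on $a_i$.

By Lemma 2(2), for every $a$ with $\|a\|_\infty\le b$, each coordinate of $\tilde S_\tau+N_\tau a$ increases by an amount in $[2b,4b]$ at every step. This applies in particular to the upper envelope
$$\bar S_\tau=\tilde S_\tau+bN_\tau\mathbf 1.$$

**Lemma 3.** *Suppose the construction is at position $(t,i-1)$, with $i\le P$. Let $T\ge1$, and let $U$ be a set of at least $n/10$ coordinates such that*
$$\bar S_{T-1,j}<B_j\qquad\text{for all }j\in U.\tag{10}$$
*Then $a_i$ can be chosen so that the construction reaches position $(t+T,i)$ with*
$$S_{t+T}=\tilde S_T+N_Ta_i.$$
*The vector $a_i$ is supported on $U$, is orthogonal to $z_1,\dots,z_{t+T}$, and has at least $(|U|-n/64)/2$ entries equal to $-b$.*

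*Proof.* Consider the vectors in $[-b,b]^n$ that are supported on $U$ and orthogonal to $\mathbf 1$, to $a_1,\dots,a_{i-1}$, and to the queries $z_1,\dots,z_{t+T}$ of the trial run. Orthogonality imposes at most $5k+1\le n/64$ equations.

By Fact B, one such vector has at least $|U|-n/64\ge n/16$ entries equal to $\pm b$. Its norm is at least $\theta/4$. After changing its sign if necessary, at least half of those entries equal $-b$. Take this vector as $a_i$.

Consider any admissible completion orthogonal to these queries. For $1\le\tau\le T$, we have $Az_{t+\tau}=\xi^\tau$. By Lemma 2(3), the sum of the true gradients at $z_1,\dots,z_{t+\tau}$ is $\tilde S_\tau+N_\tau a_i$.

Now let $\tau<T$. Outside $U$, this sum equals $\tilde S_\tau$. For $j\in U$, monotonicity and (10) show that the $j$-th coordinates of both vectors lie in $[S_{t,j},B_j)$. Hence
$$Q(\tilde S_\tau+N_\tau a_i)=Q(\tilde S_\tau).$$
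By (4) and induction, the first $T-1$ trial answers are the true answers, and all $T$ trial queries are the true queries. The trial function values are also correct.

Replace the last trial answer by $Q(\tilde S_T+N_Ta_i)-Q(\tilde S_{T-1})$. This is the true answer, and it does not depend on the completion. ∎

We call an application of Lemma 3 a *move of length $T$*. Condition (10) holds whenever
$$\text{every coordinate in $U$ has clearance greater than }4b(T-1).\tag{11}$$
In particular, a move of length one is always possible.

#### Passing the thresholds

**Lemma 4.** *Let $m\ge1$ be an integer with $b\le\delta/(20m)$. From any position with at least four vectors still to be chosen, at most four moves advance the number of calls by at least $m+1$.*

*Proof.* If at least $n/10$ coordinates have clearance greater than $4bm$, then (11) gives a move of length $m+1$.

Otherwise, more than $n/2$ coordinates have clearance at most $4bm$. Throughout the rest of the proof, $t$ and $B_j$ refer to the starting position.

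*First move.* Start the trial run. Let $T$ be the first time at which the set
$$F=\{j:\bar S_{T,j}\ge B_j\}$$
has at least $n/2$ elements. Every coordinate of $\bar S_\tau$ grows by at least $2b$ per step, so $1\le T\le2m$.

By the minimality of $T$, more than $n/2$ coordinates satisfy (10). Choose $\lceil n/4\rceil$ of them as $U$, and apply Lemma 3. Write $a$ for the new vector and $N=N_T\le2m$. Define
$$F'=F\setminus U,\qquad G=\{j:a_j=-b\}.$$
Then $|F'|\ge n/4-1\ge n/10$ and $|G|\ge15n/128\ge n/10$. The move has separated these two groups:
$$S_{t+T,j}=\bar S_{T,j}-bN\ge B_j-bN\qquad(j\in F'),\tag{12}$$
$$S_{t+T,j}=\bar S_{T,j}-2bN<B_j+4b-2bN\qquad(j\in G).\tag{13}$$

*Second move.* If $N<2$, skip this move. Otherwise, (13) shows that the coordinates in $G$ have not reached $B_j$, and that their clearance exceeds
$$2bN-4b\ge4b\big(\lfloor N/2\rfloor-1\big).$$
Use $G$ to make a move of length $\lfloor N/2\rfloor$.

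*Third move.* Make a move of length one.

*Fourth move.* Since the end of the first move, every coordinate has increased by at least $2b(\lfloor N/2\rfloor+1)>bN$. By (12), each $j\in F'$ has therefore passed $B_j$.

The first three moves took at most $3m+1\le4m$ calls. So each $j\in F'$ is still below $B_j+16bm$, and its new clearance exceeds $\delta-16bm\ge4bm$. Use $F'$ to make a move of length $m+1$. ∎

#### Choice of parameters

Suppose first that $\mu<1$. Take $P=k+1$ and make $P$ moves of length one. Then $a_P$ is orthogonal to $z_{k+1}=\hat x$. Lemma 2(1) gives an error of at least $LR^2/(512k^2)\ge2^{-10}\mathcal E_k$.

Suppose now that $1\le\mu\le k$. Take $m=\lfloor\mu\rfloor$ and $P=4\lceil k/m\rceil$. Then $P\le4k$ and $4k/m\le P\le8k/m$. Consequently,
$$\theta\le\frac{LR}{64}\Big(\frac mk\Big)^{3/2}\le\frac{LR\,\mu^{5/2}}{64\,m\,k^{3/2}}=\frac{\sigma}{64m},$$
so $b\le\delta/(20m)$.

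Apply Lemma 4 exactly $\lceil k/m\rceil$ times, and choose any remaining vectors by moves of length one. The final position has $t\ge(m+1)\lceil k/m\rceil\ge k+1$. Hence $a_P$ is again orthogonal to $\hat x$.

At the final position all $P$ vectors are fixed, so the constructed run is the true run on (9). Lemma 2(1) and $m^2\ge(1+\mu^2)/8$ give
$$f(\hat x)-f^\star\ge\frac{LR^2}{128P^2}\ge\frac{LR^2m^2}{2^{13}k^2}\ge2^{-16}\mathcal E_k.\qquad∎$$

### 4.3. Proof of Corollary 1

For sufficiency, use (5) with $s=1/(2L)$ and $m=\lceil k^{1-p/2}\rceil$. The error is at most
$$\frac{32LR^2}{k^p}+\frac{\sigma^2k^{3p/2-2}}{2L}.$$

For necessity, suppose the guarantee holds with $r<3p/2-2$. Increasing $r$ only weakens the guarantee, so we may also assume $r\ge-2-p$. Take $L=R=1$ and $n=400k$, and choose $\delta$ so that $\sigma^2=k^{-p-r}\le k^2$. Theorem 2 gives
$$2^{-16}k^{-2(p+r+2)/5}\le2Ck^{-p}\qquad\text{for all }k.$$
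This requires $2(p+r+2)/5\ge p$, a contradiction. ∎

### 4.4. Proof of Theorem 3

When $h=0$ and $m=1$, we have $W_t=w_t$ and $d_t=-s\alpha_tq_t$. By (4), the quantity in Lemma 1 satisfies
$$D_t\le s^2\alpha_t^2\sum_{j=1}^n\Big(\delta|q_{t,j}|-(1-sL)q_{t,j}^2\Big).$$
Each $|q_{t,j}|$ is an integer multiple of $\delta$. The corresponding summand is $0$ if $q_{t,j}=0$, and it is $sL\delta^2$ if $|q_{t,j}|=\delta$. If $|q_{t,j}|\ge2\delta$, it is nonpositive, because $sL\le1/2$.

Lemma 1 therefore applies with $\kappa=s^3L\sigma^2$ and $\omega=\sigma/2$, which proves (6). Substituting
$$s=\min\Big\{\frac1{2L},\ \frac{R}{\sigma k},\ \frac1k\Big(\frac{R^2}{L\sigma^2}\Big)^{1/3}\Big\}$$
gives (7).

For the lower bound, let $\eta=\sigma/(3k)\le LR/3$. Define the Huber function by $H(v)=Lv^2/2$ for $|v|\le\eta/L$, and by $H(v)=\eta|v|-\eta^2/(2L)$ otherwise. With $x_0=0$, consider
$$g_\pm(x)=H\big(\langle\mathbf 1,x\rangle/\sqrt n\mp R\big).$$
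Both functions satisfy Assumption 1 and have minimum $0$.

Their partial derivatives have modulus at most $\delta/(3k)$. By (4), the first $k$ answers are all zero for both functions, so the algorithm returns the same $\hat x$. For one of the two signs, the argument of $H$ at $\hat x$ has modulus at least $R$. The error is then at least
$$\eta R-\frac{\eta^2}{2L}\ge\frac56\eta R\ge\frac{\sigma R}{4k}.\qquad∎$$

## 5. Conclusions

For deterministic algorithms on high-dimensional composite problems, rounding with error feedback has optimal rate $k^{-4/5}$ at fixed $L,R,\sigma$. It reduces the error amplification caused by acceleration to linear growth, and no deterministic algorithm reduces it further while keeping the accelerated term. For $h=0$, the optimal rate is $k^{-1}$.

The lower bounds concern the oracle (2). They do not cover higher-order feedback, dithering, or grids that shrink during the run [12]. It remains open whether Theorem 2 extends to randomized algorithms, and whether the term $(LR^2)^{1/3}(\sigma R)^{2/3}/k$ in (7) is necessary.

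## Appendix A. Some known results

**Fact A (Moreau envelope; see [1, Chapters 6 and 10]).** *Let $\Psi$ be convex and 1-Lipschitz, and let $\psi$ be its Moreau envelope with parameter $\gamma>0$. Then $\psi$ is convex, $\nabla\psi$ is $1/\gamma$-Lipschitz, and*
$$\nabla\psi(\xi)\in\partial\Psi\big(\xi-\gamma\nabla\psi(\xi)\big),\qquad \max\{\inf\Psi,\ \Psi-\gamma/2\}\le\psi\le\Psi.$$

**Fact B.** *A subspace of $\mathbb R^u$ defined by at most $d$ homogeneous linear equations contains a point of $[-b,b]^u$ with at least $u-d$ coordinates equal to $\pm b$.*

*Proof.* Take a vertex of the intersection of the subspace with the cube. If more than $d$ of its coordinates lay strictly between $-b$ and $b$, some nonzero vector of the subspace would be supported on them. The vertex could then be moved in both directions along that vector, which is impossible. ∎
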